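# An averaging proof of the solution to the static quadratic Gaussian rational inattention tracking problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Fulton's (2018) formula for the optimal posterior covariance matrix in the static linear quadratic Gaussian rational inattention tracking problem. The proof covers every positive definite prior covariance matrix, every positive semidefinite loss matrix and every positive marginal cost of attention, and it includes uniqueness. We write the objective exactly as a sum of weighted averages of scalar objectives, and we bound each average by the minimum of the function being averaged. No trace inequality, determinant inequality, matrix convexity or Kuhn-Tucker condition is needed. The solution for a fixed positive capacity and a nonzero loss matrix follows in a few more lines.

JEL Classification: C61, D81, D83

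Keywords: Rational inattention, reverse water-filling, no-forgetting constraint

## 1 Introduction

A rationally inattentive agent who tracks several Gaussian shocks must decide which combinations of them to learn about, and how precisely. Under quadratic loss, Sims (2003, 2010) formulates this decision as the choice of a posterior covariance matrix that may not exceed the prior covariance matrix. Fulton (2018) solves the static problem for a positive definite prior covariance matrix and a positive semidefinite loss matrix. There are coordinates, his canonical shocks, in which the first matrix is the identity and the second is diagonal. In those coordinates the agent treats each shock as a separate scalar problem.

The change of coordinates and the scalar problems are routine. The substance of the theorem is that the agent gains nothing by correlating posterior errors across canonical shocks. The proofs known to us obtain this from an auxiliary result about matrices: a trace rearrangement inequality, Hadamard's determinant inequality, or the optimality conditions of a convex semidefinite program.

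We show that this step can be omitted. Let $f_i(x)$ be the loss plus attention cost of leaving variance $x$ in canonical shock $i$. Suppose that a posterior covariance matrix has, in canonical coordinates, eigenvalues $x_j$ and an orthogonal eigenvector matrix $(u_{ij})$. Then the objective is exactly

$$\sum_i \sum_j u_{ij}^2\, f_i(x_j).$$

Each $x_j$ is feasible in the scalar problems, and for each $i$ the weights $u_{ij}^2$ sum to one. The $i$-th inner sum is therefore at least the minimum of $f_i$, and the case of equality identifies the solution. The complete proof, in Sections 6.1.1 and 6.1.2, uses the spectral theorem and the sign of one scalar derivative. Singular loss matrices, repeated eigenvalues and binding constraints need no separate treatment.

We then derive Fulton's fixed capacity theorem and the corollaries to his two theorems. As an application, we add a fixed charge for each signal. Our argument carries over to that problem, although convexity and the analogue of Hadamard's inequality can both fail there.

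The solution formulas of Section 3 are those of Fulton (2017, 2018), and they extend the reverse water-filling rule of rate-distortion theory (Cover and Thomas, 2006). Related solutions appear in Kőszegi and Matějka (2020), Afrouzi and Yang (2021), Miao et al. (2022) and Akyol (2026). The simplest earlier proof that we know is the one through Hadamard's inequality, as in Miao et al. (2022), and Section 3.3 compares it with ours. The averaging device is classical. The weights $u_{ij}^2$ go back to Schur (1923), and expanding a trace in them is the standard proof of the generalized Klein inequality (Petz, 1994; Tropp, 2015, Chapter 8), of which our lower bound is an instance. Our contribution is the observation that this expansion, applied to the loss and the information cost together, solves the constrained problem by itself. We have not seen it used for that purpose.[^1]

[^1]: The methods attributed to Miao et al. (2022) and Afrouzi and Yang (2021), and the history of the averaging device, are reported from memory. No proof below relies on a cited paper.

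## 2 Problem

The agent tracks an $n\times 1$ target $\alpha$ with prior distribution $N(a_-,P_-)$, where $P_-$ is positive definite. Tracking errors are weighted by a positive semidefinite matrix $W$. A Gaussian posterior with covariance matrix $P$ gives expected loss $\operatorname{tr}(WP)$ and uses $\frac12\log_b(|P_-|/|P|)$ units of information, where $b>1$ and $|\cdot|$ is the determinant. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite, and $A<B$ means that it is positive definite. We study the problem of Fulton (2018, Definition 1), in which the choice variable is $P$.

**Definition 1:** A symmetric matrix $P$ is *feasible* if $0<P\le P_-$. Given $\lambda>0$, the *fixed marginal cost problem* is to minimize

$$J_\lambda(P)=\operatorname{tr}(WP)+\lambda\,(\ln|P_-|-\ln|P|) \tag{1}$$

over feasible $P$. Given $\kappa\ge0$, the *fixed capacity problem* is to minimize $\operatorname{tr}(WP)$ over feasible $P$ satisfying

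$$\tfrac12\log_b(|P_-|/|P|)\le\kappa. \tag{2}$$

The requirement $P\le P_-$ is the no-forgetting constraint. Admitting singular $P\ge0$ would change neither problem, because such a matrix uses infinitely much information.

## 3 Solution

We use Fulton's canonical coordinates. Write $P_-=LL'$, with $L$ the Cholesky factor, and take an eigendecomposition $L'WL=QDQ'$. Here $Q$ is orthogonal and $D=\operatorname{diag}(d_1,\dots,d_n)$, with $d_1\ge\dots\ge d_n\ge0$. The matrix $R=LQ$ is nonsingular, and multiplying out gives

$$RR'=P_-,\qquad R'WR=D. \tag{3}$$

The canonical shocks are the elements of $S\alpha$, where $S=R^{-1}$. The scalar objective for shock $i$ is

$$f_i(x)=d_ix-\lambda\ln x,\qquad 0<x\le1.$$

**Lemma 1:** Write a symmetric matrix $P$ as $RNR'$, and let $N=UXU'$ with $U=(u_{ij})$ orthogonal and $X=\operatorname{diag}(x_1,\dots,x_n)$. Then $P$ is feasible if and only if every $x_j$ lies in $(0,1]$, and in that case

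$$J_\lambda(P)=\sum_{i=1}^n\sum_{j=1}^n u_{ij}^2\,f_i(x_j). \tag{4}$$

### 3.1 Solution to the static tracking problem

**Theorem 1** (Fulton, 2018)**:** Let $P_->0$, $W\ge0$ and $\lambda>0$. The fixed marginal cost problem has the unique solution

$$P_+=RN^+R',\qquad N^+=\operatorname{diag}(n_1^+,\dots,n_n^+),\qquad n_i^+=\frac{1}{\max\{d_i/\lambda,\,1\}}. \tag{5}$$

**Corollary 1:** If $W=ww'$ for a nonzero vector $w$, then

$$P_+=P_--\frac{1-n_1^+}{\|L'w\|^2}\,P_-WP_-.$$

**Corollary 2:** The $i$-th row $s_i'$ of $S$ satisfies $s_i'P_+=n_i^+s_i'P_-$.

For the fixed capacity problem, it is enough to find a value of $\lambda$ at which (5) uses exactly the available capacity. The candidates are

$$\lambda_k=\Big[b^{-2\kappa}\prod_{i=1}^k d_i\Big]^{1/k},\qquad k=1,\dots,n.$$

**Theorem 2** (Fulton, 2018)**:** Let $P_->0$, $W\ge0$, $W\ne0$ and $\kappa>0$. There is a largest index $r$ such that $d_r>\lambda_r$. The number $\lambda=\lambda_r$ is positive, and exactly $r$ of the $d_i$ exceed it. With this $\lambda$, the matrix (5) satisfies (2) with equality and is the unique solution to the fixed capacity problem.

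Fulton finds $r$ by trying $k=n,n-1,\dots$ until $d_1,\dots,d_k$ all exceed $\lambda_k$. Since the $d_i$ are ordered, that search returns the index in Theorem 2. The two excluded cases are trivial. If $W=0$, every choice has zero loss. If $\kappa=0$, then (2) requires $\prod_jx_j\ge1$ with every $x_j\in(0,1]$, which leaves only $P=P_-$.

**Corollary 3:** Under the assumptions of Theorem 2, the shadow cost $\lambda$ is strictly decreasing in $\kappa$, and $r$ is nondecreasing in $\kappa$.

### 3.2 Interpretation of the proof

Equation (4) describes a second agent, who studies the canonical shocks one at a time but randomizes. For shock $i$, this agent draws an index $j$ with probability $u_{ij}^2$ and then reduces the variance of that shock from $1$ to $x_j$. By Lemma 1, the expected total of loss and attention cost is the same as for an agent who chooses $P$.

Correlating errors across canonical shocks is thus worth no more than randomizing within the scalar problems. Randomizing cannot improve on the best scalar choices, and a diagonal posterior makes all of those choices at once.

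### 3.3 Comparison with earlier proofs

In canonical coordinates the task is to minimize $\operatorname{tr}(DN)-\lambda\ln|N|$ over $0<N\le I$. We know three earlier ways to do this.

*Rearrangement.* Fulton (2018) fixes the eigenvalues of $N$ and first optimizes over its eigenvectors. This step rests on the inequality $\operatorname{tr}(DN)\ge\sum_id_ix_i$ for $x_1\le\dots\le x_n$. The usual proof of that inequality starts from $\operatorname{tr}(DN)=\sum_{i,j}u_{ij}^2d_ix_j$ and continues with majorization or with Birkhoff's theorem on doubly stochastic matrices. We need only the starting identity, because we never have to decide which $x_j$ goes with which $d_i$.

*Convex programming.* One can attach a matrix multiplier to the no-forgetting constraint and solve the Kuhn-Tucker conditions, as Afrouzi and Yang (2021) do in a dynamic setting. This uses the derivative and the concavity of $\ln|N|$, together with complementary slackness for semidefinite matrices.

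*Hadamard's inequality.* The shortest route uses the fact that $|N|\le\prod_iN_{ii}$ for positive definite $N$, with equality only if $N$ is diagonal. It replaces $N$ by its diagonal and then solves the scalar problems. Since $N_{ii}=\sum_ju_{ij}^2x_j$, in our notation it reads

$$J_\lambda(P)=\sum_i\sum_ju_{ij}^2f_i(x_j)\;\ge\;\sum_if_i\Big(\sum_ju_{ij}^2x_j\Big)\;\ge\;\sum_if_i(n_i^+). \tag{6}$$

Once the linear terms cancel, the first inequality in (6) is exactly Hadamard's, and the display proves it by Jensen's inequality. Our proof deletes the middle expression. The scalar bound used in the second inequality already holds at each $x_j$, so there is no need to pass to their average. What is saved is Hadamard's inequality and its equality case, with only the identity (4) left in their place.

## 4 Application: a fixed charge for each signal

Our proof uses the form of the scalar cost $-\lambda\ln x$ only to locate the minimum of $f_i$. It therefore also gives the next statement. The minimum value in it can be obtained by rearrangement as well. We record it to show that our argument makes no hidden use of convexity or of Hadamard's inequality.

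**Theorem 3:** Let $P_->0$ and $W\ge0$. Let $c:(0,1]\to\mathbb R$ be any function such that, for each $i$, $d_ix+c(x)$ attains its minimum at some $m_i\in(0,1]$. Then $R\operatorname{diag}(m_1,\dots,m_n)R'$ minimizes

$$\operatorname{tr}(WP)+\sum_{j=1}^nc(x_j)$$

over feasible $P$, where the $x_j$ are the eigenvalues of $SPS'$. If each $m_i$ is unique, this is the only minimizer.

Suppose that the agent pays a charge $\phi>0$ for each dimension in which uncertainty is reduced, that is, for each scalar signal required. The objective becomes $J_\lambda(P)+\phi\operatorname{rk}(P_--P)$. The rank is the number of $x_j$ below one, so this is the case $c(x)=-\lambda\ln x+\phi\,\mathbf 1\{x<1\}$.

If $d_i\le\lambda$, the scalar minimum is at $1$. If $d_i>\lambda$, the best choice below one is $\lambda/d_i$, and its value $\lambda+\lambda\ln(d_i/\lambda)+\phi$ must be compared with the value $d_i$ at one. An optimal choice is therefore

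$$m_i=\begin{cases}\lambda/d_i&\text{if } d_i>\lambda\text{ and } d_i-\lambda-\lambda\ln(d_i/\lambda)>\phi,\\[2pt] 1&\text{otherwise.}\end{cases}$$

To see why the other two arguments do not apply, take $n=2$ and the canonical posteriors

$$N_1=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad N_2=\begin{bmatrix}3/4&-1/4\\-1/4&3/4\end{bmatrix}.$$

Each has eigenvalues $1$ and $1/2$, and so has attention cost $\lambda\ln2+\phi$. The matrix $\frac34I$ is both their diagonal part and their midpoint. It gives the same tracking loss at cost $\lambda\ln(16/9)+2\phi$, which is higher whenever $\phi>\lambda\ln(9/8)$. For such $\phi$, replacing a posterior by its diagonal can hurt the agent, and the objective is not convex.

## 5 Conclusion

In canonical coordinates, the objective of the static tracking problem is a sum of averages of scalar objectives, each evaluated at feasible scalar choices. Fulton's solution and its uniqueness follow from minimizing the scalar objectives. The fixed capacity solution follows from choosing the marginal cost that exhausts capacity.

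## 6 Appendices

### 6.1 Appendix A: Proofs

#### 6.1.1 Proof of Lemma 1

We have $P=(RU)X(RU)'$ and, by (3), $P_--P=(RU)(I-X)(RU)'$. Since $RU$ is nonsingular, $P$ is feasible exactly when $0<x_j\le1$ for all $j$. In that case (3) gives

$$\operatorname{tr}(WP)=\operatorname{tr}(DN)=\sum_{i,j}u_{ij}^2\,d_ix_j,\qquad \ln|P|-\ln|P_-|=\sum_j\ln x_j=\sum_{i,j}u_{ij}^2\ln x_j,$$

where the last step holds because the columns of $U$ have unit length. Substituting in (1) gives (4). ∎

#### 6.1.2 Proof of Theorem 1

The derivative $f_i'(x)=d_i-\lambda/x$ is negative for $0<x<n_i^+$ and positive for $n_i^+<x\le1$. Hence $n_i^+$ is the unique minimizer of $f_i$ on $(0,1]$. The rows of $U$ have unit length, so by Lemma 1 every feasible $P$ satisfies

$$J_\lambda(P)-\sum_if_i(n_i^+)=\sum_{i,j}u_{ij}^2\,\big[f_i(x_j)-f_i(n_i^+)\big]\ \ge\ 0.$$

Equality holds if and only if $x_j=n_i^+$ whenever $u_{ij}\ne0$. Entry by entry, this condition says $UX=N^+U$, that is, $N=N^+$. Since $RN^+R'$ is feasible by Lemma 1, it is the unique solution. ∎

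#### 6.1.3 Proof of Corollaries 1 and 2

If $W=ww'$, then $L'WL=(L'w)(L'w)'$. So $n_i^+=1$ for $i\ge2$, and the first column of $Q$ is $\pm L'w/\|L'w\|$. The first column of $R$ is then $\pm P_-w/\|L'w\|$, and Corollary 1 follows from $P_--P_+=R(I-N^+)R'$.

Corollary 2 is the $i$-th row of the identity $SP_+=N^+R'=N^+SP_-$. ∎

#### 6.1.4 Proof of Theorem 2

Since $W\neq0$ and $\kappa>0$, we have $d_1>b^{-2\kappa}d_1=\lambda_1$, so $r$ exists. From $d_r>\lambda_r\ge0$ we see that $d_1,\dots,d_r$ are positive, and hence so is $\lambda=\lambda_r$. If $r<n$, the maximality of $r$ gives

$$d_{r+1}^{\,r+1}\le\lambda_{r+1}^{\,r+1}=\lambda^r d_{r+1}.$$

Thus $d_{r+1}\le\lambda$, by division if $d_{r+1}>0$ and trivially otherwise. Exactly $r$ of the $d_i$ therefore exceed $\lambda$, and the matrix $P_+$ in (5) satisfies

$$\frac{|P_-|}{|P_+|}=\prod_{i=1}^n\max\{d_i/\lambda,1\}=\lambda^{-r}\prod_{i=1}^rd_i=b^{2\kappa}. \tag{7}$$

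This is (2) with equality. If $P\ne P_+$ is feasible and satisfies (2), then Theorem 1 gives

$$\operatorname{tr}(WP)\ \ge\ J_\lambda(P)-2\lambda\kappa\ln b\ >\ J_\lambda(P_+)-2\lambda\kappa\ln b\ =\ \operatorname{tr}(WP_+).\qquad ∎$$

#### 6.1.5 Proof of Corollary 3

The product $\prod_i\max\{d_i/\lambda,1\}$ is nonincreasing in $\lambda$, and by (7) it equals $b^{2\kappa}$. A strictly larger $\kappa$ thus requires a strictly smaller $\lambda$. The number $r$ of the $d_i$ that exceed $\lambda$ cannot then fall. ∎

#### 6.1.6 Proof of Theorem 3

Put $g_i(x)=d_ix+c(x)$ and use the notation of Lemma 1. The rows and columns of $U$ have unit length, so for feasible $P$,

$$\operatorname{tr}(WP)+\sum_jc(x_j)-\sum_ig_i(m_i)=\sum_{i,j}u_{ij}^2\,\big[g_i(x_j)-g_i(m_i)\big]\ \ge\ 0.$$

The feasible choice $U=I$, $x_j=m_j$ gives equality. If each $m_i$ is unique, equality forces $UX=\operatorname{diag}(m_1,\dots,m_n)\,U$, and so $N=\operatorname{diag}(m_1,\dots,m_n)$. ∎
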